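# Exact K-Median Clustering of Stable Instances in a Constant Number of Parallel Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much perturbation stability is needed to solve k-median exactly in a constant number of massively parallel rounds, when no machine can hold even k points. For every stability factor $\alpha>2$ we recover the optimal clustering in constant rounds, with no assumption on the number, sizes or densities of the clusters. The total work is $O(kn^{1+\epsilon})$ in any metric space. In high-dimensional Euclidean space it is $O(n^{1+(\alpha+1)^2/\alpha^4+\epsilon})$, regardless of k. Below 2, general metrics require quadratic work, but constant rounds remain possible: a deterministic algorithm succeeds for all $\alpha>1.8393$. Below the golden ratio they are impossible, assuming the one cycle versus two cycles conjecture.

## 1 Introduction

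A k-median instance is α-stable if distorting each distance by a factor of at most α leaves its optimal clustering unchanged. Such instances can be solved exactly in polynomial time for $\alpha\ge2$ (Angelidakis et al., 2017). That algorithm reads all pairwise distances, builds a minimum spanning tree, and runs a dynamic program on the tree. None of these steps suits data spread over many small machines.

Voevodski (2021) proposed a scalable alternative. It draws a uniform sample, computes the Voronoi cells of the sample in parallel, and runs the dynamic program on the sample alone. The guarantee is a 6-approximation in expectation. It requires $\alpha>3$, clusters of size $\Omega(n/k)$, a density condition around the centers, and one machine that stores the whole sample. That paper ends by asking whether a parallel algorithm can work with a smaller α.

We show that it can, and that the other restrictions and the loss in the objective can be removed at the same time. The starting point is an observation from the same paper: clustering is easy if one threshold separates all distances inside clusters from all distances between clusters. Stable instances rarely have this property. However, we construct a new dissimilarity for which they do. It measures how much an extra center would save if two given points were served together. Voronoi decompositions of uniform samples are enough to compute it, and no tree or dynamic program is needed.

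### 1.1 Our Results

Each machine has memory $O(n^\delta)$ for an arbitrarily small constant $\delta>0$, and k is unrestricted. Let $\varphi\approx1.618$ be the golden ratio, and let $\tau\approx1.839$ be the real root of $\tau^3=\tau^2+\tau+1$.

| Stability | Space | Rounds | Total work | Reference |
|---|---|---|---|---|
| $\alpha>2$ | any metric | $O(1)$ | $O(kn^{1+\epsilon})$ | Theorem 3.1 |
| $\alpha>2$ | Euclidean | $O(1)$ | $O(n^{1+(\alpha+1)^2/\alpha^4+\epsilon})$ | Theorem 3.1 |
| $\alpha>\tau$ | any metric | $O(1)$, deterministic | polynomial | Theorem 4.1 |
| $\alpha<2$ | general metrics | any number | $\Omega(n^2)$, even for $k=2$ | Proposition 5.1 |
| $\alpha<\varphi$ | general metrics | not $o(\log\log n)$, conditionally | any polynomial | Theorem 5.2 |

All the algorithms output the optimal partition exactly. The Euclidean work is $O(n^{1.57})$ for every $\alpha>2$, and $O(n^{1.2})$ for $\alpha\ge3$. In general metrics, the threshold for constant rounds with work close to $nk$ is exactly 2. The threshold for constant rounds alone is strictly smaller.

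### 1.2 Related Work

Stability was introduced by Bilu and Linial (2012). For center-based clustering, the factor sufficient for polynomial time went from 3 (Awasthi et al., 2012) to $1+\sqrt2$ (Balcan and Liang, 2012), and then to 2 (Angelidakis et al., 2017). The last result needs stability only under metric perturbations. The hardness result of Ben-David and Reyzin (2014) below 2 concerns the weaker property of center stability, so it does not conflict with Theorem 4.1.

In fixed dimension, Friggstad et al. (2019) obtain polynomial time for every $\alpha>1$ when the centers themselves are stable. Agarwal et al. (2020) obtain time $\tilde O(nk^2)$ for $\alpha>2+\sqrt3$.

The closest parallel result is that of Cohen-Addad et al. (2022), for Euclidean k-means. For $O(c)$-stable instances, they compute a $(1+\epsilon)$-approximation in constant rounds with total space about $n^{1+1/c^2}$. They obtain the exact optimum when each machine has memory $kn^{\Omega(1)}$, at the cost of about $nk$ additional total space. Our algorithms are exact without that memory requirement, apply to general metrics, and work down to the factor at which subquadratic work becomes impossible. Without stability, Czumaj et al. (2026) give a constant-factor approximation for Euclidean inputs in constant rounds.

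We borrow several ideas. Parts (a) and (b) of Proposition 2.4 adapt the center proximity argument of Awasthi et al. (2012). Part (d) applies the swap of Arya et al. (2001) to a perturbed instance; Ravichandran and Reyzin (2026) use a related merge-and-split inequality for sum-of-radii clustering. We find approximate medians by sampling as in Indyk (1999), and we thin samples as in Mettu and Plaxton (2004) and Ene et al. (2011). Our rule for choosing leaders resembles that of Rodriguez and Laio (2014).

## 2 Preliminaries

Let $(X,d)$ be a metric space whose points are numbered $1,\dots,n$, and let $2\le k\le n$. Write $\mathrm{cost}(a,C)=\sum_{x\in C}d(x,a)$, $t^+=\max(t,0)$ and $d(x,\emptyset)=\infty$. A *median* of $C$ minimizes $\mathrm{cost}(a,C)$ over $a\in C$. The cost of a partition into k nonempty parts is the sum of the costs of their medians. Summing the triangle inequality over $C$ gives

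$$|C|\,d(a,b)\le \mathrm{cost}(a,C)+\mathrm{cost}(b,C).\tag{1}$$

**Definition 2.1.** *An α-perturbation of $d$ is a symmetric function $d'$, not necessarily a metric, with $d\le d'\le\alpha d$. An instance is α-stable if one partition $C^*=C_1,\dots,C_k$ is the unique optimum under every α-perturbation. Its medians may change.*

By scaling, we may use any symmetric $d'$ whose ratios $d'/d$ vary by a factor of at most α. We write $c_i$ for the lowest-numbered median of $C_i$, and $OPT_i=\mathrm{cost}(c_i,C_i)$.

**Definition 2.2.** *A clustering has strict threshold separation under a dissimilarity $U$ if, for some $\lambda$, we have $U(x,y)\le\lambda$ exactly when $x$ and $y$ share a cluster.*

**Definition 2.3.** *A κ-Voronoi decomposition for a nonempty $S\subseteq X$ is a map $\pi:X\to S$ with $d(x,\pi(x))\le\kappa\,d(x,S)$ for all $x$.*

We use the massively parallel computation model. Each machine stores $O(n^\delta)$ words and communicates that many per round. It can evaluate distances between the points it holds. *Work* is total computation and communication. Sorting, prefix sums and minima, and copying data to groups of records take $O(1)$ rounds and near-linear work (Goodrich et al., 2011). Constants may depend on α, δ, ε and κ. "With high probability" means with probability $1-n^{-C}$ for any desired constant $C$.

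The following consequences of stability are used throughout. We need them for approximate medians as well as exact ones.

**Proposition 2.4.** *Consider an α-stable instance. Let $0\le\zeta\le1/5$ and $\beta=(1-\zeta)\alpha>1$. Let $b_i\in C_i$ satisfy $\mathrm{cost}(b_i,C_i)\le(1+\zeta/3)OPT_i$ for every $i$. For $x\in C_i$ and $f\in C_j$ define*

$$r(x)=d(x,b_i),\qquad \ell(x)=\min_{l\ne i}\frac{d(x,b_l)}\beta-r(x),\qquad \mathrm{Loss}(i)=\sum_{x\in C_i}\ell(x),$$

$$\mathrm{Gain}(f)=\sum_{x\in C_j}\Big(r(x)-\frac{d(x,f)}{1-\zeta}\Big)^++\sum_{x\notin C_j}\Big(r(x)-\frac{d(x,f)}\beta\Big)^+.$$

*Then for all $i$, $x\in C_i$, $y\notin C_i$ and $f\in X$:*

*(a) $\ell(x)>0$.*

*(b) $\ell(x)<(\beta^{-1}+\beta^{-2})\,d(x,y)-(1-\beta^{-2})\,r(x)$. In particular, $d(x,y)>(\beta-1)r(x)$.*

*(c) $\mathrm{cost}(y,C_i)>\beta\,\mathrm{cost}(b_i,C_i)$.*

*(d) $\mathrm{Gain}(f)<\mathrm{Loss}(i)$.*

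*Proof.* Define $d'$ by dividing distances between clusters by β, keeping the distances from each $b_i$ to its own cluster, and dividing all others by $1-\zeta$. These factors vary by at most α.

Each $b_i$ is a median of $C_i$ under $d'$. This is clear if $|C_i|\le2$. Otherwise, let $g\in C_i\setminus\{b_i\}$, $G=\mathrm{cost}(g,C_i)$ and $H=\mathrm{cost}(b_i,C_i)\le(1+\zeta/3)G$. By (1), the cost of $g$ under $d'$ is

$$\frac{G-\zeta d(g,b_i)}{1-\zeta}\ge\frac{G-\zeta(G+H)/3}{1-\zeta}\ge H.$$

So the optimum under $d'$ is $\sum_xr(x)$, and every solution with a different partition costs strictly more.

(a) This is trivial for $x=b_i$. Otherwise, moving $x$ to the nearest other center changes the cost under $d'$ by $\ell(x)$.

(b) Let $y\in C_l$. By (a), $\beta r(y)<d(y,b_i)\le d(x,y)+r(x)$. Substitute this into $d(x,b_l)\le d(x,y)+r(y)$. The second statement follows from $\ell(x)>0$.

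(c) If $y$ is one of the centers $b_l$, sum (a). Otherwise, move $y$ to $C_i$ and make it the center. The cost changes by $\mathrm{cost}(y,C_i)/\beta-\mathrm{cost}(b_i,C_i)-r(y)$, which must be positive.

(d) If $f$ is a center, its gain is zero by (a). Otherwise, $T=\{x:d'(x,f)<r(x)\}$ contains $f$ and no center. Open $f$ and assign $T$ to it. Close $b_i$, and send each point of $C_i\setminus T$ to its nearest $b_l$ with $l\ne i$. The partition changes, because $b_i$ joins another center. Hence $\sum_{x\in C_i\setminus T}\ell(x)-\mathrm{Gain}(f)>0$, and (a) completes the proof. □

Except in Lemma 3.7, we use this notation with $\zeta=0$, $\beta=\alpha$ and $b_i=c_i$.

## 3 Exact K-Median Clustering in Constant Rounds

Suppose we want to test whether $a$ can be the center of a point $x$. If $a$ lies in the wrong cluster, then the true center of $x$ is closer to $x$ than $a$ is, and opening it would save a lot. If $a$ is the true center, then by Proposition 2.4(d) no extra center saves much. Our algorithm estimates these savings on a small family of candidate clusters. Most candidates will be wrong, so the estimate is designed to make wrong candidates harmless.

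### 3.1 Algorithm Description

Fix $\alpha>2$, and a constant $0<\eta\le1/105$ with $(1-16\eta)(1-21\eta)\alpha\ge2$. We measure the saving of $x$ when $f$ is opened next to $a$ by

$$\psi(x;f,a)=\tfrac14\big(d(f,a)+3d(x,a)-6d(x,f)\big).$$

By the triangle inequality,

$$\psi(x;f,a)\le d(f,a)-\tfrac34d(x,f).\tag{2}$$

**Algorithm 1** Constant-Round-K-Median$(X,d,k)$

1. For each rate $q=2^{-j}$, $1\le j\le\lceil\log n\rceil+1$, draw $O(\log n)$ samples that contain each point independently with probability $q$. Call the nonempty ones $S_1,\dots,S_h$. For each $u$, compute a map $\pi_u:X\to S_u$ by Algorithm 2 or Algorithm 3.
2. Sort each nonempty cell $\pi_u^{-1}(p)$ by increasing value of
$$\mathrm{key}_p(x)=\max\{d(\pi_v(x),p):\ v\le h,\ d(x,\pi_v(x))\le d(x,p)\}.$$
The *candidates* are the cells and their prefixes of sizes $\lfloor(1+\eta)^j\rfloor$, $j\ge0$.
3. From each candidate $B$, draw a multiset $Z_B$ of $O(\eta^{-2}\log n)$ independent uniform points. Let $b(B)\in B$ minimize the sum of the distances to $Z_B$. Define
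$$\mathrm{score}(B,a)=|B|\Big(\frac1{|Z_B|}\sum_{z\in Z_B}\psi(z;b(B),a)^+-\eta\,d(b(B),a)\Big).$$
4. For each $x$, and each $a$ that equals $b(A)$ for some candidate $A\ni x$, compute
$$W(x,a)=\max\{\mathrm{score}(B,a):\ B\ni x,\ d(x,b(B))\le d(x,a)\}.$$
For all other pairs, $W(x,a)=\infty$. Define $U(x,y)=\min_a\max\{W(x,a),W(y,a)\}$.
5. Choose as *leaders* the k points $x$ with the largest values of $\min_{y<x}U(x,y)$, where an empty minimum is $\infty$. Assign each point to its closest leader under $U$.

The dissimilarity $U$ is never stored explicitly. Step 1 has two implementations. The first works in any metric.

**Algorithm 2** Thin-And-Assign$(S)$

1. Let $k'=\Theta(k\log n)$, $T=S$ and $S'=\emptyset$.
2. While $T\ne\emptyset$, add $O(k'n^\epsilon\log n)$ independent uniform points of $T$ to $S'$, and keep in $T$ only the $\lfloor|T|/n^\epsilon\rfloor$ points farthest from $S'$.
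3. Map each point of $X$ to its nearest point in $S'$.

The second uses approximate nearest neighbors and does not depend on k.

**Algorithm 3** Subsample-And-Assign$(S)$

1. Draw $O(\log^2n)$ subsamples of $S$ at rate $1/\log n$.
2. Compute a κ-Voronoi decomposition for each nonempty subsample.
3. Map each point of $X$ to the closest of its images.

### 3.2 Performance Analysis

**Theorem 3.1.** *Fix $\alpha>2$ and $\delta,\epsilon>0$. On every α-stable instance, Algorithm 1 outputs $C^*$ with high probability, with the following costs.*

*(i) In any metric, it takes $O(1)$ rounds and $O(kn^{1+\epsilon})$ work.*

*(ii) For any fixed $1\le\kappa<\alpha^2/(\alpha+1)$, it takes $O(\log^4n)$ simultaneous κ-Voronoi decompositions of uniform samples, plus $O(1)$ rounds and $\tilde O(n)$ work.*

*(iii) For Euclidean $X\subset\mathbb R^{O(\log n)}$ with polynomial aspect ratio, it takes $O(1)$ rounds and $O(n^{1+(\alpha+1)^2/\alpha^4+\epsilon})$ work.*

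In higher dimension one first applies a Johnson–Lindenstrauss map. Distortion $1+\epsilon'$ preserves $C^*$ and reduces α by at most that factor (Agarwal et al., 2020, Lemma 2.2).

We prove the theorem through six lemmas. The first replaces a density assumption. It shows that a constant fraction of every cluster can stand in for its median.

**Lemma 3.2.** *Fix $\theta\in(2,\alpha)$. There are a constant $\gamma>0$ and sets $K_i\subseteq C_i$, with $c_i\in K_i$ and $|K_i|\ge\gamma|C_i|$, such that*

$$d(x,p')>\theta\,d(x,p)\qquad\text{for all }x\in C_i,\ p\in K_i,\ p'\in K_l,\ l\ne i.$$

*Moreover, $d(p,p')>d(x,p)$, and $d(x,y)>d(x,p)$ for every $y\notin C_i$.*

*Proof.* Consider a cluster $C_i$ of size $m$, and let $\bar r=OPT_i/m$ and $\nu=\alpha/2>1$. If $m$ is below a large constant $m_0$, let $K_i=\{c_i\}$. Otherwise let $K_i=\{p\in C_i:r(p)\le\nu\bar r\}$. By Markov's inequality this set has at least $(1-1/\nu)m$ points.

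Let $M=\nu\alpha/(\alpha-\theta)$. To *favor* $p\in K_i\setminus\{c_i\}$, divide its distances to $C_i$ by α, except possibly one distance of length at most $M\bar r$. Since $\mathrm{cost}(p,C_i)\le(1+\nu)m\bar r$, the new cost of $p$ is at most $((1+\nu)m/\alpha+M)\bar r$. By (1), the new cost of any other $g\in C_i$ is at least

$$\mathrm{cost}(g,C_i)-d(g,p)\ge(m-2-\nu)\bar r.$$

As $1+\nu<\alpha$, a favored point is a median once $m_0$ is large enough.

Now fix $x,p,p'$. Favor $p'$ unless it is $c_l$, and divide $d(x,p')$ by α. We consider two cases.

- If $\theta d(x,p)\le\alpha r(x)$, leave $C_i$ unchanged and let $z=c_i$.
- Otherwise $p\ne c_i$ and $d(x,p)\le r(x)+r(p)<(\theta/\alpha)d(x,p)+\nu\bar r$. Thus $d(x,p)\le M\bar r$. Favor $p$, leaving $d(x,p)$ unchanged, and let $z=p$.

In the perturbed instance, $z$ and $p'$ are medians of their clusters. Either $x=z$, or moving $x$ to $p'$ must increase the cost. Hence $d(x,p')>\alpha d(x,z)\ge\theta d(x,p)$.

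Next, $d(p,p')\ge d(x,p')-d(x,p)>d(x,p)$. Finally, for $y\in C_l$ we have $2d(x,p)<d(x,y)+d(y,p')$ and $2d(y,p')<d(x,y)+d(x,p)$. Together these give $d(x,p)<d(x,y)$. □

We call the points of $K_i$ *anchors*. When Algorithm 3 is used, we choose $\theta>\kappa(1+1/\alpha)$, which the bound on κ permits.

Let $D_i=\min_{l\ne i}d(c_i,c_l)$. For $x\in C_i$ and $y\notin C_i$, Proposition 2.4(b) gives $r(x),r(y)<d(x,y)$. The triangle inequality now yields

$$\mathrm{Loss}(i)\le|C_i|D_i,\qquad d(x,y)>D_i/3.\tag{3}$$

The next two lemmas limit how much other clusters can interfere with $C_i$.

**Lemma 3.3.** *For $x\in C_i$ and $p\in K_i$, only $O(|C_i|)$ points outside $C_i$ are within distance $\kappa\,d(x,p)$ of $x$.*

*Proof.* Let $Y$ be the set of these points and $R=d(x,p)$. We may assume $Y\ne\emptyset$, so $R>0$. For $y\in Y\cap C_l$ we have $r(y)\ge d(x,c_l)-d(x,y)>(\theta-\kappa)R$. By Proposition 2.4(d) and (3),

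$$|Y|(\theta-\kappa-\kappa/\alpha)R\le\mathrm{Gain}(x)<\mathrm{Loss}(i)\le3\kappa R|C_i|.\qquad\square$$

**Lemma 3.4.** *For all $i,j$, we have $OPT_j=O(|C_i|D_i\log n)$.*

*Proof.* Let $\Lambda=|C_i|D_i$. For $x\in C_i$, Proposition 2.4(a) gives $2r(x)<r(x)+D_i$, which settles the case $j=i$.

Let $j\ne i$. Every $f$ has $r(f)\le\mathrm{Gain}(f)<\Lambda$, so $C_j$ has diameter at most $2\Lambda$. Fix $\xi>0$ with $(1-\xi)(\alpha+1)>3(1+\xi)$, and suppose that $OPT_j$ exceeds a large constant times $\Lambda\log n$. Split $C_j$ at random into $A\ni c_j$ and $B$. By Chernoff bounds, for some split both $\mathrm{cost}(g,A)$ and $\mathrm{cost}(g,B)$ lie in $(1\pm\xi)\mathrm{cost}(g,C_j)/2$ for every $g\in C_j$.

Divide the distances inside $A$ and inside $B$ by α. Serving $C_j$ from one of its points now costs at least $(1-\xi)(\alpha+1)OPT_j/(2\alpha)$. The point $f\in B$ closest to $c_j$ has $\mathrm{cost}(f,B)\le2\,\mathrm{cost}(c_j,B)$. So serving $A$ from $c_j$ and $B$ from $f$ costs at most $3(1+\xi)OPT_j/(2\alpha)$.

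The split therefore saves $\Omega(OPT_j)$. Closing $c_i$ and sending $C_i$ to the median $c_l$ at distance $D_i$ adds at most $\Lambda$. This contradicts stability. □

**Lemma 3.5.** *With either implementation of Step 1, with high probability, for every $i$ some map $\pi_u$ sends all of $C_i$ to a single anchor $p_i\in K_i$.*

*Proof.* One of the rates satisfies $1/4<q|C_i|\le1/2$. A sample at this rate meets $C_i$ in exactly one point, and that point is an anchor, with probability at least $\gamma q|C_i|(1-q)^{|C_i|-1}\ge\gamma/8$. So with high probability some sample $S$ at this rate has $S\cap C_i=\{p\}$ with $p\in K_i$. By Lemma 3.2, $p$ is the unique nearest point of $S$ for every $x\in C_i$. The points outside $C_i$ are sampled independently of this event.

*Algorithm 2.* It suffices to show that $p$ enters $S'$. By Lemma 3.4, only $O(k|C_i|\log n)$ points have $r(x)>D_i/6$, and with high probability $O(k\log n)$ of them are in $S$. So $S$ splits into at most $k'$ parts of diameter at most $D_i/3$.

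In each iteration, with high probability we sample from every part that has at least $|T|/(k'n^\epsilon)$ points in $T$. Then fewer than $|T|/n^\epsilon$ points of $T$ are farther than $D_i/3$ from $S'$, and all of them are kept. By (3), $p$ is such a point until it enters $S'$. Since $T$ is empty after $\lfloor1/\epsilon\rfloor+1$ iterations, $p$ does enter $S'$.

*Algorithm 3.* Fix $x\in C_i$. By Lemma 3.3, with high probability only $O(\log n)$ points of $S\setminus\{p\}$ are within distance $\kappa d(x,p)$ of $x$. A subsample contains $p$ and avoids all of them with probability $\Omega(1/\log n)$. With high probability some subsample does so, and its decomposition must map $x$ to $p$.

A union bound over $i$ and $x$ completes the proof. □

We assume from now on that this event occurs. We also assume that the samples $Z_B$ are accurate. That is, for all candidates $B$ and all $a,b\in X$, the averages over $Z_B$ of $d(z,b)-d(z,a)$ and of $\psi(z;b,a)^+$ are within $\eta\,d(a,b)$ of their averages over $B$. Both functions are bounded in absolute value by $d(a,b)$, the second by (2). So this holds with high probability by Hoeffding's inequality.

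**Lemma 3.6.** *For every $i$ there is a candidate $B_i\supseteq C_i$ with $|B_i|\le(1+\eta)|C_i|$. The point $b_i=b(B_i)$ lies in $C_i$, and $\mathrm{cost}(b_i,C_i)\le(1+7\eta)OPT_i$.*

*Proof.* Consider the cell of $p_i$ that contains $C_i$, and let $R=\max_{x\in C_i}d(x,p_i)$. We apply Lemma 3.2 twice.

- If $x\in C_i$, every point within distance $d(x,p_i)$ of $x$ lies in $C_i$. So the key of $x$ is at most $R$.
- If $x$ is in the cell and in $C_l$ with $l\ne i$, then $p_l$ is an image of $x$, and it is closer to $x$ than $p_i$ is. So the key of $x$ is at least $d(p_l,p_i)>R$.

Thus $C_i$ is a prefix of the cell, and $B_i$ exists.

Let $t=d(b_i,c_i)$. Since $c_i\in B_i$, the function $d(z,b_i)-d(z,c_i)$ has average at most zero on $Z_{B_i}$, and hence at most $\eta t$ on $B_i$. Removing the points outside $C_i$ and using (1) gives

$$\mathrm{cost}(b_i,C_i)-OPT_i\le\eta t|B_i|+\eta t|C_i|\le3\eta\big(\mathrm{cost}(b_i,C_i)+OPT_i\big).$$

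This implies the cost bound, as $\eta\le1/21$. Proposition 2.4(c) then rules out $b_i\notin C_i$. □

**Lemma 3.7.** *The clustering $C^*$ has strict threshold separation under $U$.*

*Proof.* Apply Proposition 2.4 to the points $b_i$ with $\zeta=21\eta$. Then $(1-16\eta)\beta\ge2$. Let $\lambda=\max_f\mathrm{Gain}(f)$.

We first show that $W(x,b_j)\le\lambda$ for $x\in C_j$. Let $B$ be a candidate in the maximum defining $W(x,b_j)$, and let $f=b(B)$. Since $d(x,f)\le r(x)$, part (b) gives $f\in C_j$. For $z\in C_j$, the inequality $d(f,b_j)\le r(z)+d(z,f)$ gives

$$\psi(z;f,b_j)\le r(z)-\tfrac54d(z,f)\le r(z)-\frac{d(z,f)}{1-\zeta}.$$

For $z\in C_l$ with $l\ne j$, part (a) gives $2d(f,b_j)<d(f,b_l)\le d(z,f)+r(z)$. So by (2),

$$\psi(z;f,b_j)\le\tfrac12\Big(r(z)-\tfrac12d(z,f)\Big)\le\Big(r(z)-\frac{d(z,f)}\beta\Big)^+.$$

Hence $\mathrm{score}(B,b_j)\le\sum_{z\in B}\psi(z;f,b_j)^+\le\mathrm{Gain}(f)\le\lambda$, whatever points $B$ contains.

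We next show that $W(x,a)>\lambda$ for $x\in C_i$ and $a\notin C_i$. By (b), $d(x,b_i)\le d(x,a)$, so $W(x,a)\ge\mathrm{score}(B_i,a)$. Let $t=d(b_i,a)$ and $E=\mathrm{cost}(a,C_i)-2\,\mathrm{cost}(b_i,C_i)$. Part (c) gives $E>0$, and by the definition of ψ,

$$\Psi:=\sum_{z\in C_i}\psi(z;b_i,a)=\tfrac14|C_i|t+\tfrac34E.$$

By (a), the center of $a$ is within distance $t/2$ of $a$. Since $\beta\ge2$,

$$\mathrm{Loss}(i)\le\sum_{z\in C_i}\Big(\frac{d(z,a)+t/2}\beta-r(z)\Big)\le\frac2\beta\Big(\tfrac14|C_i|t+\tfrac12E\Big)\le\frac2\beta\Psi.$$

Using $|B_i|t\le2|C_i|t\le8\Psi$ and part (d), we obtain

$$\mathrm{score}(B_i,a)\ge\Psi-2\eta|B_i|t\ge(1-16\eta)\Psi\ge\mathrm{Loss}(i)>\lambda.$$

If $x,y\in C_j$, the choice $a=b_j$ shows that $U(x,y)\le\lambda$. If they lie in different clusters, every $a$ is outside at least one of the two, so $U(x,y)>\lambda$. □

*Proof of Theorem 3.1.* By Lemma 3.7, $\min_{y<x}U(x,y)>\lambda$ exactly when $x$ is the lowest-numbered point of its cluster. So Step 5 picks one leader per cluster and assigns every point correctly.

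We have $h=O(\log^2n)$, so each point lies in $O(\log^3n)$ candidates. Steps 2 and 3 use only sorting, copying and minima. In Step 4, a point receives $b(B)$, $|B|$ and $Z_B$ for each of its candidates and computes its values of $W$ locally. For Step 5,

$$\min_{y<x}U(x,y)=\min_a\max\Big\{W(x,a),\ \min_{y<x}W(y,a)\Big\},$$

which is a prefix-minimum computation on the $\tilde O(n)$ finite entries of $W$. The assignment is computed in the same way, with the inner minimum taken over leaders. This proves (ii).

Algorithm 2 takes $O(1)$ rounds and $\tilde O(kn^{1+\epsilon})$ work. Decreasing ε to absorb the logarithms proves (i).

For (iii) we use the hash functions of Andoni and Indyk (2006), with the standard concatenation. For fixed $c>1$ and any $R>0$, each takes $n^{o(1)}$ space and time. Points within distance $R$ collide with probability at least $P=n^{-1/c^2-o(1)}$, and points beyond distance $cR$ collide with probability at most $1/n$.

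Given a sample $S$, draw $H=\lceil2/P\rceil$ such functions and sort by hash value. Let each $x$ inspect its first $4H$ collisions with $S$. If $d(x,S)\le R$, it finds a point within distance $cR$ with probability at least $1-e^{-2}-1/4$. We do this $O(\log n)$ times in parallel for each of $O(\log n)$ geometrically spaced values of $R$, and keep the closest answer. Points of $S$ map to themselves. For any fixed $\kappa>c$, this gives a κ-Voronoi decomposition with high probability, in $O(1)$ rounds and $n^{1+1/c^2+o(1)}$ work. Taking $c$ and κ close to $\alpha^2/(\alpha+1)$ proves (iii). □

## 4 Constant Rounds Below Stability 2

Below 2, a point may be closer to a point of another cluster than to its own median. This defeats both the test of Section 3 and the spanning tree argument of Angelidakis et al. (2017). We instead identify the medians directly, by a tournament whose matches are all played at once.

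### 4.1 Algorithm Description

By decreasing α, we may assume that it is a rational number in $(\tau,2]$. Define

$$F(f,a)=\{y:d(y,f)>\alpha\,d(f,a)\},$$

$$V(f,a)=\sum_{x\in X}\Big(\min\Big\{d(x,a)-d(x,f),\ d(x,F(f,a))-\frac{d(x,f)}\alpha\Big\}\Big)^+.$$

If $a$ is the median of the cluster of $f$, then all other optimal centers lie in $F(f,a)$. So $V(f,a)$ is a cautious estimate of what opening $f$ would save. For $Q\subseteq X$, also define

$$J_Q(g)=\sum_{x\in X}\min\Big\{d(x,g),\ \frac{d(x,Q)}{\alpha-1}\Big\}.$$

**Algorithm 4** Median-Tournament$(X,d,k)$

1. Compute all the values $V(f,a)$. For each such value λ, run Steps 2 and 3 in parallel.
2. Let $\Gamma(f)=\{a:V(f,a)\le\lambda\}$ and $N(f)=\{y:\Gamma(y)\cap\Gamma(f)=\emptyset\}$.
3. Say that $e$ *beats* $g$ if $(J_Q(e),e)$ is lexicographically smaller than $(J_Q(g),g)$, where $Q=N(e)\cup N(g)$. Call $e$ a *winner* if it beats every other point of $\Gamma(e)$.
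4. Among the sets of winners that have size k, take the one of least k-median cost and output its Voronoi partition.

### 4.2 Performance Analysis

**Theorem 4.1.** *For every fixed $\alpha>\tau$, Algorithm 4 outputs $C^*$ on every α-stable instance. It is deterministic and takes $O(1)$ rounds and $\tilde O(n^5)$ work. For integer distance matrices it can be computed by threshold circuits of constant depth and polynomial size.*

The first lemma shows that, for the right λ, the opponents of a median all come from its own cluster. The second shows that the median wins those matches.

**Lemma 4.2.** *For $f\in C_j$ and $a\notin C_i$, we have $V(f,c_j)<V(c_i,a)$.*

*Proof.* By Proposition 2.4(a), $F(f,c_j)$ contains $c_l$ for every $l\ne j$. Bound the minimum in $V$ by its first term for $x\in C_j$, and by its second term for $x\notin C_j$. This gives $V(f,c_j)\le\mathrm{Gain}(f)$. By part (d), it remains to prove that $V(c_i,a)\ge\mathrm{Loss}(i)$.

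Let $t=d(c_i,a)$ and $\mu=1-\alpha^{-1}-\alpha^{-2}$. Since $\alpha>\tau$, we have $\mu\ge\alpha^{-3}$. By (a), $r(a)<t/\alpha$, and so every $x\in C_i$ satisfies $\alpha r(x)<r(x)+t+t/\alpha$. Thus

$$r(x)<\frac{\alpha+1}{\alpha(\alpha-1)}\,t\le\alpha t,$$

and $F(c_i,a)$ is disjoint from $C_i$.

Fix $x\in C_i$ and let $w(x)=d(x,a)-\alpha r(x)$, so that $w(x)\le t$. We claim that both terms of the minimum are at least $\ell(x)+\mu w(x)$. For the first term, part (b) with $y=a$ gives

$$\ell(x)+\mu w(x)\le d(x,a)-(1-\alpha^{-2}+\alpha\mu)\,r(x)\le d(x,a)-r(x).$$

For the second term, part (b) applies to every $y\in F(c_i,a)$ and gives

$$d(x,y)-\frac{r(x)}\alpha-\ell(x)\ge\mu\big(d(x,y)+r(x)\big)\ge\mu\,d(y,c_i)\ge\mu t\ge\mu w(x).$$

Finally, $\sum_{x\in C_i}w(x)>0$ by part (c). Summing the claim over $C_i$ completes the proof. □

**Lemma 4.3.** *Suppose $Q$ is disjoint from $C_i$ and contains $c_l$ for all $l\ne i$. Then $J_Q(g)\ge J_Q(c_i)$ for every $g\in C_i$, with equality only if $g$ is a median of $C_i$.*

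*Proof.* Divide all distances between clusters by α. Replace the center $c_i$ by $g$, and assign every point to its closest center. The perturbed cost of $x$ changes by

$$\Delta(x)=\begin{cases}\min\{d(x,g)-r(x),\ \ell(x)\}&\text{if }x\in C_i,\\ -\big(r(x)-d(x,g)/\alpha\big)^+&\text{if }x\notin C_i.\end{cases}$$

By stability, $\sum_x\Delta(x)\ge0$. If equality holds, the new partition is $C^*$, so $g$ is a median. It therefore suffices to show that each $x$ contributes at least $\Delta(x)$ to $J_Q(g)-J_Q(c_i)$. Let $q(x)=d(x,Q)/(\alpha-1)$.

Let $x\in C_i$. For every $y\in Q$, the two inequalities of Proposition 2.4(b) give

$$\ell(x)+r(x)\le\Big(\frac{\alpha+1}{\alpha^2}+\frac1{\alpha^2(\alpha-1)}\Big)d(x,y)=\frac{d(x,y)}{\alpha-1}.$$

So $q(x)\ge r(x)+\ell(x)$, and the contribution is $\min\{d(x,g),q(x)\}-r(x)\ge\Delta(x)$.

Let $x\notin C_i$. Then $q(x)\le r(x)/(\alpha-1)\le\alpha r(x)\le d(x,c_i)$, so the contribution is $-(q(x)-d(x,g))^+$. We have $d(x,g)\ge(\alpha-1)r(x)$ by (b), and $\alpha(2-\alpha)\le(\alpha-1)^3$ for $\alpha\ge1.8$. Hence

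$$q(x)-r(x)\le\frac{2-\alpha}{\alpha-1}\,r(x)\le\frac{\alpha-1}\alpha\,d(x,g).$$

This says that $q(x)-d(x,g)\le r(x)-d(x,g)/\alpha$, as required. □

*Proof of Theorem 4.1.* Consider $\lambda=\max_j\max_{f\in C_j}V(f,c_j)$. Then $c_i\in\Gamma(f)$ for all $f\in C_i$, and $\Gamma(c_i)\subseteq C_i$ by Lemma 4.2. The first fact shows that $N(f)$ is disjoint from $C_i$ for every $f\in C_i$. The second shows that $N(c_i)$ contains every other $c_l$.

Lemma 4.3 therefore applies to the match between $c_i$ and any other $g\in C_i$. Since $c_i$ is the lowest-numbered median, it wins this match. It follows that $c_i$ is a winner. No other $g\in C_i$ is a winner, because $c_i\in\Gamma(g)$. So the winners are exactly $c_1,\dots,c_k$. The set chosen in Step 4 is then optimal, and its partition is $C^*$.

The values $V$ take $O(n^4)$ operations. For each of the at most $n^2$ choices of λ, the sets $N(f)$, the distances $d(x,N(f))$ and the matches take $O(n^3)$ operations. The computation has a constant number of layers of sums, minima, comparisons and multiplications by constants. Each layer takes $O(1)$ rounds and has threshold circuits of constant depth and polynomial size. □

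## 5 Lower Bounds

We first show that the factor 2 in Theorem 3.1(i) cannot be lowered.

**Proposition 5.1.** *For every fixed $1<\alpha<2$, finding $C^*$ with probability $2/3$ on α-stable instances requires $\Omega(n^2)$ distance evaluations, even for $k=2$.*

*Proof.* Take a hub at distance 1 from $n-1$ leaves. The leaves are at distance 2 from each other, except for a random pair $\{u,v\}$ at distance $\xi>0$, where $\alpha(1+\xi)<2$.

Consider any α-perturbation, with $n$ large. A solution without the hub costs at least $2(n-4)>\alpha n$, so the hub is a center. A second center in $\{u,v\}$ saves at least $2-\alpha\xi>\alpha$, and any other saves at most α. So the unique optimal partition separates $\{u,v\}$ from the rest. An algorithm making $o(n^2)$ evaluations identifies this pair with probability $o(1)$. □

Our lower bound on rounds uses the *one cycle versus two cycles conjecture* (see Nanongkai and Scquizzato, 2022). It states that no randomized algorithm distinguishes one cycle of length $N$ from two cycles of length $N/2$ in $o(\log N)$ rounds, using polynomially many machines with memory $N^{1-\Omega(1)}$.

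**Theorem 5.2.** *Fix $1<\alpha<\varphi$ and $\delta<1$. Assuming this conjecture, no algorithm with polynomially many machines of memory $O(n^\delta)$ finds $C^*$ with probability $2/3$ on all α-stable instances in $o(\log\log n)$ rounds.*

We construct stable instances in which a bit stored at the leaves of a tree determines the clustering at its root. By increasing α, we may assume $\alpha\ge8/5$. Since $\alpha<\varphi$, there is a rational $s$ with $2\alpha-2<s<2/\alpha$. In particular, $6/5<s<5/4$. Let $K$ be a large constant.

Take a rooted forest in which every internal node has $K$ children, and give each tree a bit $b$. The instance has the following points.

- Each node $v$ has two *facilities* $v^0$ and $v^1$.
- Each edge $uv$ has two *clients*. One is attached to $u^0$ and $v^1$, and the other to $u^1$ and $v^0$.
- Each leaf $v$ has $K$ more clients, attached only to $v^b$.

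A client is at distance 1 from its attached facilities, and $d(v^0,v^1)=s$. Any other two facilities are at distance 2, as are two clients attached to a common facility. All remaining distances are $1+s$.

This is a metric. Two sides of a triangle sum to at least $1+s$ unless both equal 1, and in that case the third side is at most 2. Let k be the number of nodes.

**Lemma 5.3.** *This instance is α-stable. The cluster of node $v$ consists of $v^0$, $v^1$ and the clients attached to $v^b$.*

*Proof.* Let $S$ be the set of facilities $v^b$. Every client is attached to exactly one of them. Let σ be the assignment described in the lemma, and let $\sigma'\ne\sigma$ be an assignment to a set $S'$ of k centers. It suffices to prove that

$$\sum_{x:\,\sigma'(x)\ne\sigma(x)}\big(d(x,\sigma'(x))-\alpha\,d(x,\sigma(x))\big)>0,\tag{4}$$

since then σ is strictly cheaper than $\sigma'$ under every α-perturbation.

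Call the points of $S'\setminus S$ *new*, and let $m$ be their number. If $m=0$, every term is positive, because $1+s>\alpha$ and $2>\alpha s$. So let $m\ge1$.

The term of a facility is negative only if it is assigned to a new center that is either itself or an attached client. Each new center accounts for at most two such terms. So the facilities contribute at least $-4m$.

Call a client an *orphan* if its center under σ is not in $S'$. There are at least $Km$ orphans. Give each orphan a baseline of $1+s-\alpha$, and every other client a baseline of zero. A client's contribution to (4) can fall short of its baseline only if it is assigned to a new center $z$.

- If $z$ is a client, its own shortfall is at most 3. At most $2(K+1)$ other clients fall short, each by at most $s-1\le(\alpha-1)/2$.
- If $z$ is a facility, only its at most $K+1$ attached clients can fall short. The shortfall is $s<2$ for an orphan and $\alpha-1$ for any other client.

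An orphan attached to a new facility joins $S\setminus S'$ to $S'\setminus S$ in the graph whose vertices are the facilities and whose edges are the clients with two attachments. This graph consists of two copies of the forest, so there are at most $2m$ such orphans.

Altogether, the sum in (4) is at least

$$m\big(K(1+s-\alpha)-(K+1)(\alpha-1)-11\big).$$

This is positive for large $K$, because $s>2\alpha-2$. □

*Proof of Theorem 5.2.* Suppose such an algorithm exists. Choose $\rho>0$ with $(1+\rho)\delta<1$, and let $L=\lfloor\rho\log_KM\rfloor$. We first use the algorithm to compose $L$ permutations $g_1,\dots,g_L$ of $[M]$.

Build a forest with nodes $(l,i,w)$, where $0\le l\le L$, $i\in[M]$ and $w\in[K]^l$. For $l<L$, the children of $(l,i,w)$ are $(l+1,g_{l+1}(i),wj)$ for $j\in[K]$. Fix a bit position, and let each leaf $(L,i,w)$ use that bit of $i$. All leaves below a root $(0,i,\emptyset)$ then use the same bit, namely the chosen bit of $g_L\circ\dots\circ g_1(i)$.

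The instance has $n=O(M^{1+\rho})$ points. Each point is created with at most one lookup in a permutation. It is described by $O(1)$ words, from which distances can be computed. So the construction takes $O(1)$ rounds.

Let $u$ be a root and $v$ one of its children. By Lemma 5.3, the client attached to $u^0$ and $v^1$ shares a cluster with $u^0$ exactly when the bit of the tree is zero. We handle all bit positions in parallel, and take the majority of $O(\log M)$ runs for each. This computes the composition with high probability in $o(\log L)$ rounds, with memory $M^{1-\Omega(1)}$ per machine.

Now take an input to the cycle problem. Let $g$ be the permutation of its $M=2N$ directed edges that advances each edge one step along its cycle. Then $g^{N/2}$ is the identity exactly when there are two cycles. Horner's rule in base $\lfloor L/2\rfloor$ computes this power with $O(\log N/\log L)$ compositions of at most $L$ permutations each. The total is $o(\log N)$ rounds, which contradicts the conjecture. □

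## 6 Discussion

For $\alpha>2$, Voronoi decompositions of uniform samples determine the exact optimal clustering, and the rest of the computation takes constant rounds and near-linear work. With Algorithm 3, the dissimilarity $U$ does not depend on k. One run therefore serves every k for which the instance is α-stable. Since these clusterings are all obtained by thresholding the same $U$, they are nested.

Several questions remain. Assuming the cycle conjecture, the threshold for constant rounds lies between $1.618$ and $1.840$, and we have not determined it. At $\alpha=2$ exactly we obtain constant rounds but not subquadratic work. Our proofs use perturbations that need not be metrics, as the definition in Voevodski (2021) allows, and they do not cover k-means. Finally, we have not optimized the logarithmic factors or evaluated the algorithms experimentally.
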